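\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\D}[2]{\mathbb{D}\!\left(#1\,\middle\Vert\,#2\right)}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Perr}{P_{\mathrm{err}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\eqdef}{\triangleq}
\allowdisplaybreaks

\begin{document}
\title{Covert Communication over Discrete Memoryless Channels: Explicit Codes and the Limits of Sampling at the Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study covert communication over discrete memoryless channels that satisfy the usual conditions for the square root law, with covertness measured by relative entropy. Bloch obtained the optimal message and key sizes, together with an error probability $e^{-\Omega(\sqrt n)}$, from random codes whose decoder examines all $n$ channel outputs. We strengthen this result in three ways, stated here for a fixed covertness level. First, the same message size, key size and order of error exponent are achieved, up to an arbitrarily small multiple of $\sqrt n$ in the sizes, by explicit deterministic codes that are encoded and decoded in time $\sqrt n\,\mathrm{polylog}\,n$ and whose receiver samples only $O(\sqrt n)$ outputs. Second, we give a single-letter formula for the best throughput with $\kappa\sqrt n$ key nats, $\nu\sqrt n$ adaptively chosen samples and a deterministic encoder. Third, when the receiver has the advantage that makes keyless communication possible, we construct keyless polynomial-time codes with error probability $e^{-E}$ and $O(\sqrt n+E^2)$ samples, for every $E$ between $\log n$ and a small multiple of $\sqrt n$. This number of samples is order optimal if the receiver's channel has positive transition probabilities. The main tool is a short, explicit mask for pulse positions that hides every codeword of suitable composition.
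\end{abstract}

\section{Introduction}

A covert transmitter is silent almost all the time. By the square root law~\cite{Bash}, it can send only on the order of $\sqrt n$ pulses in $n$ channel uses, and these carry on the order of $\sqrt n$ bits. Since the warden must not be able to predict where the pulses are, a receiver that shares little or no key with the transmitter seems bound to listen to the whole block. Its effort would then be at least quadratic in the length of the message. This paper determines when that effort is necessary.

The optimal throughput over a discrete memoryless channel (DMC) was found by Wang, Wornell and Zheng~\cite{WWZ} and by Bloch~\cite{Bloch}. The main theorem of~\cite{Bloch} achieves it with the optimal key size and with an error probability exponentially small in the number of pulses. It needs no key when the receiver's channel is better than the warden's, which extends~\cite{Che}. Later work has obtained second-order terms~\cite{TB,ZZL} and the full tradeoff between throughput and key~\cite{BSW}. These results use random codes and place no limit on what the receiver observes. The spreading schemes of~\cite{Bash} and~\cite[Theorem 1]{Bloch} let the receiver look at $O(\sqrt n)$ outputs, but they consume on the order of $\sqrt n\log n$ key bits. The closest constructive results are the following. For binary symmetric channels and a total variation constraint, Zhang, Bakshi and Jaggi~\cite{ZBJ} concatenate a Reed--Solomon code with randomly drawn inner codes, and obtain keyless codes with error probability $\exp(-\Omega(\sqrt n/\log^2n))$ and decoding time $n^{1+c}$. For binary-input DMCs, Kadampot, Tahmasbi and Bloch~\cite{KTB} obtain a low-complexity scheme by combining pulse-position modulation~\cite{BG} with multilevel coding. Receivers that sample sparsely have been studied in asynchronous communication~\cite{TCC,CT}. To our knowledge, the number of samples needed for covert communication has not been characterized.

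Let $\delta$ be the allowed relative entropy and let $\ell=\sqrt{n\delta}$, which is the order of the optimal message length. We assume finite alphabets, the absolute continuity and non-redundancy conditions of~\cite{Bloch}, deterministic encoders, $\delta=O(1)$ and $\ell/\log n\to\infty$. Our results are as follows.
\begin{itemize}
\item The message and key sizes of~\cite{Bloch} are achieved, up to an arbitrarily small multiple of $\ell$, by explicit codes with error probability $e^{-\Omega(\ell)}$. The receiver takes $O(\ell)$ samples, and construction, encoding and decoding take time $\ell\,\mathrm{polylog}\,n$ (Theorem~\ref{th:keyed}, Corollary~\ref{cor:bloch}).
\item In the keyless regime of~\cite{Bloch}, explicit keyless codes achieve the same message size with error probability $e^{-E}$ and $O(\ell+E^2/\delta)$ samples, for $E$ between $\log n$ and a small multiple of $\ell$. Decoding takes an additional time $(E/\delta)^{O(1)}$ (Theorem~\ref{th:keyless}).
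\item We find the exact first-order tradeoff between throughput, key and samples (Theorem~\ref{th:capacity}). The limits in~\cite{Bloch,BSW} are the case of unlimited samples.
\item If the receiver's transition probabilities are positive, every code with $K$ keys and error probability $e^{-E}$, $E\geq2$, needs $\Omega(E^2/(\delta+\log K))$ samples (Theorem~\ref{th:samples}). In the keyless regime and for the above range of $E$, this determines the order of the optimal number of samples, both without a key and for every key length above a constant times $\log n$ (Corollary~\ref{cor:order}).
\end{itemize}

The technical problem is to generate pulse positions that look independent and uniform to the warden from a key that is much shorter than their entropy. We give a common random offset to each short group of pulses, and remove the remaining dependence by adding a small-bias string~\cite{NN,AGHP} to the positions. This hides every message separately, so each part of the message can tell the receiver where to sample the next part. Several ingredients are borrowed. Masking with small-bias strings comes from cryptography~\cite{DS,FS}. That the coarse part of a pulse position carries little information, and mainly needs to be randomized, is an insight of~\cite{KTB}. Chaining blocks to recycle randomness is used in~\cite{CBK,KTB}. Our keyless preamble follows the concatenated architecture of~\cite{ZBJ}, with the inner code of Kautz and Singleton~\cite{KS} and with coset coding as in~\cite{OW}.

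Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:model} presents the model and the masking lemma. Section~\ref{sec:keyed} constructs the codes that use a key, and Section~\ref{sec:keyless} shortens or removes the key. Section~\ref{sec:converse} contains the converses. Section~\ref{sec:ext} discusses consequences and remaining gaps. The lemmas are proved in the appendices.

\section{Notation}\label{sec:notation}

Logarithms are natural unless a base is shown, a string of $k$ bits has length $k\log2$ nats, and $[u]^+=\max(u,0)$. Relative entropy is $\D{P}{Q}$, and
\[
\DD_{1+\rho}(P\Vert Q)=\frac1\rho\log\sum_zP(z)^{1+\rho}Q(z)^{-\rho}
\]
is the R\'enyi divergence, which decreases to $\D{P}{Q}$ as $\rho\downarrow0$. We write $\tO(t)$ for $O(t\log^cn)$ with a constant $c$.

We often describe a distribution of the warden's outputs by its \emph{density} $F$ with respect to the product of the innocent distribution $Q_0$. Expectations $\EE_0$ and norms $\Vert\cdot\Vert_p$ refer to that product. The relative entropy to the innocent distribution is then $\DD(F)\eqdef\EE_0[F\log F]$, and
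\begin{equation}\label{eq:renyi}
\tfrac12\Vert F-1\Vert_1^2\leq\DD(F)\leq\tfrac1\rho\log\EE_0[F^{1+\rho}].
\end{equation}
Table~\ref{tab} collects the recurring symbols. In it, $\lambda$, $\mu$ and $p$ are nonnegative vectors indexed by the non-innocent inputs.

\begin{table}[h]
\centering
\caption{Recurring symbols}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l}
\hline
$\X=\{0\}\cup\X_*$ & Input alphabet, where $0$ is the innocent symbol\\
$P_x$, $Q_x$ & Output distributions of the receiver and of the warden for input $x$\\
$g_x$, $\beta$ & $g_x=Q_x/Q_0$ and $\beta=\max_{x,z}g_x(z)$\\
$|\lambda|$ & $\sum_x\lambda_x$\\
$P[p]$, $Q[p]$ & $P_0+\sum_xp_x(P_x-P_0)$ and $Q_0+\sum_xp_x(Q_x-Q_0)$, for $|p|\leq1$\\
$D_P(\lambda)$, $D_Q(\lambda)$ & $\sum_x\lambda_x\D{P_x}{P_0}$ and $\sum_x\lambda_x\D{Q_x}{Q_0}$\\
$\chi(\lambda)$ & $\sum_z\big(\sum_x\lambda_x(Q_x(z)-Q_0(z))\big)^2/Q_0(z)$\\
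$\ell$, $h$ & $\ell=\sqrt{n\delta}$ and $h=n/\ell$, so that $\ell/h=\delta$\\
\hline
\end{tabular}
\end{table}

\section{Covert communication with a sampling receiver}\label{sec:model}

Alice is connected to Bob by a DMC $(P_x)_{x\in\X}$ and to the warden Willie by a DMC $(Q_x)_{x\in\X}$. All alphabets are finite. As in~\cite[Theorem 4]{Bloch}, we assume the following throughout.
\begin{itemize}
\item $P_x\ll P_0$ and $Q_x\ll Q_0$ for every $x$. After deleting unused outputs, $P_0$ and $Q_0$ have full support.
\item $Q_0$ is not a mixture of $(Q_x)_{x\in\X_*}$. For binary inputs this says that $Q_1\neq Q_0$.
\end{itemize}

The message $W$ and the key $S$ are independent and uniform on sets of sizes $M$ and $K$. If Alice is active ($T=1$), she sends a word $\mathbf X\in\X^n$ that is a deterministic function of $(W,S)$, and Willie's output $\mathbf Z$ has distribution $\hQ^n$. If she is silent ($T=0$), she sends $n$ zeros.

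Bob \emph{takes $N$ samples} if, for every key and every output sequence, he looks at no more than $N$ coordinates $\iota_1,\iota_2,\ldots$ of his output $\mathbf Y$. The coordinates are distinct, and each is a function of $S$ and of the values seen so far. From these values and $S$ he produces $\hW$, which is either a message or the symbol $\perp$ for silence. In our constructions the coordinates are increasing, so Bob can sleep between samples. Our converses allow any order. The error probability is
\[
\Perr\eqdef\PP(\hW\neq W\mid T=1)+\PP(\hW\neq\perp\mid T=0).
\]
Our achievability bounds on $\Perr$ also hold conditionally on each message and key. A code is \emph{$\delta$-covert} if $\DD(\hQ^n\Vert Q_0^{\otimes n})\leq\delta$. In asymptotic statements $\delta=\delta_n$ is any sequence with
\begin{equation}\label{eq:regime}
\delta=O(1)\qquad\text{and}\qquad\ell/\log n\to\infty.
\end{equation}
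In particular $h\to\infty$, and $\delta\geq1/n$ for large $n$.

Running times are worst-case times of deterministic algorithms on a random access machine, and they include the construction of the code. The encoder outputs the list of non-innocent symbols and their positions. The algorithms may contain finite tables that depend on the channels and on the fixed parameters, but not on $n$. The real parameters from which lengths are computed can be replaced by nearby rational numbers without affecting any statement.

For $0<\nu<\infty$ and $|\mu|\leq\nu$, define
\begin{equation}\label{eq:Inu}
I_\nu(\mu)\eqdef D_P(\mu)-\nu\,\D{P[\mu/\nu]}{P_0},\qquad I_\infty(\mu)\eqdef D_P(\mu).
\end{equation}
Then $I_\nu(\mu)/\nu$ is the mutual information of Bob's channel when each $x\in\X_*$ has probability $\mu_x/\nu$, and $0\leq D_P(\mu)-I_\nu(\mu)=O(1/\nu)$. We call $(\lambda,\mu)$ \emph{$\nu$-admissible} if
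\[
0\leq\mu\leq\lambda\ \text{ coordinatewise},\qquad|\mu|\leq\nu,\qquad\chi(\lambda)\leq2.
\]
The interpretation is that Alice sends the symbol $x$ about $\lambda_x\ell$ times, and that about $\mu_x\ell$ of these occurrences fall among Bob's $\nu\ell$ samples. Unsampled pulses have to be allowed because $\chi$ need not be monotone.

\subsection{Masked pulse positions}

Divide $n'm$ channel uses into $n'$ \emph{frames} of $m=2^r$ \emph{slots}, and label the slots of each frame by $\FF_2^r$. A vector $\mathbf v\in(\FF_2^r)^{n'}$ acts on words by moving slot $j$ of frame $i$ to slot $j+v_i$. If this \emph{mask} is applied to Alice's word, Willie's density $F$ becomes
\[
(\tau_{\mathbf v}F)(\mathbf z)\eqdef F\big((z_{i,j+v_i})_{i,j}\big).
\]
A uniform mask $\mathbf U$ costs $n'r$ key bits. The next lemma, proved in Appendix~\ref{app:mask}, obtains the same effect at a cost governed by the R\'enyi divergence of $F$.

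\begin{lemma}\label{lm:mask}
Let $\rho\in(0,1]$ and $b\geq1$. There is a mask $\mathbf V$, computed from at most $12b/\rho+6\log_2(n'r)$ uniform bits, such that every density $F$ with $\EE_0[F^{1+\rho}]\leq2^b$ satisfies
\[
\big\Vert\EE_{\mathbf V}[\tau_{\mathbf V}F]-\EE_{\mathbf U}[\tau_{\mathbf U}F]\big\Vert_1\leq3\cdot2^{-b}.
\]
The computation takes time linear in $n'r+b/\rho$, up to logarithmic factors.
\end{lemma}

\subsection{Technical digression: continuity and outer codes}

We need two elementary facts, proved in Appendix~\ref{app:tools}. The second is a classical use of concatenation~\cite{Forney}.

\begin{lemma}\label{lm:cont}
Let $F$ and $\bar F$ be densities with $F\leq\beta^s$ for some $s\geq0$, and let $\Delta=\Vert F-\bar F\Vert_1$. Then
\[
\DD(F)\leq\DD(\bar F)+(1+s\log\beta)\Delta+\sqrt\Delta.
\]
\end{lemma}
The hypothesis $F\leq\beta^s$ holds whenever every codeword has at most $s$ non-innocent symbols.

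\begin{lemma}\label{lm:outer}
For every $\epsilon\in(0,1)$ there is $\theta\in(0,1/2)$ such that, for all large $n'$, there is a binary linear code of length $n'$ and dimension at least $(1-\epsilon)n'$ that can be constructed, encoded, and decoded from any $\theta n'$ errors in time $n'\,\mathrm{polylog}\,n'$.
\end{lemma}

\section{Key-recycling based covert communication}\label{sec:keyed}

The scheme of this section divides the block into consecutive stages and operates as follows.
\begin{enumerate}
\item In stage $j$, Alice encodes a part $W_j$ of the message with an ordinary code of fixed composition.
\item She sends each code symbol in its own frame, in a slot selected by a stage key $S_j$. Bob takes samples only in selected slots.
\item Both parties use the bits of $W_j$ as the next stage key, and draw on the shared key only for the bits that are missing.
\end{enumerate}

\begin{theorem}\label{th:keyed}
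Let $0<\nu<\infty$, and let $(\lambda,\mu)$ be $\nu$-admissible with $I\eqdef I_\nu(\mu)>0$. For every $\xi\in(0,1)$ there is $\xi_1>0$ such that, under~\eqref{eq:regime} and for all large $n$, there is a $\delta$-covert code with
\[
\log M\geq(1-\xi)I\ell,\qquad\log K\leq\big([D_Q(\lambda)-I]^++\xi\big)\ell,\qquad N\leq\nu\ell,\qquad\Perr\leq e^{-\xi_1\ell}.
\]
Its encoder and decoder run in time $\tO(\ell)$.
\end{theorem}

\begin{remark}
The running time is optimal up to logarithmic factors, since the message has $\Theta(\ell)$ bits.
\end{remark}

\begin{IEEEproof}
\paragraph{Code for one stage}
The following lemma is proved in Appendix~\ref{app:stage}.

\begin{lemma}\label{lm:stage}
Under the assumptions of Theorem~\ref{th:keyed}, let $0<R<I$ and $R'>D_Q(\lambda)$. There is $c_0>0$ such that, for all large $n$ and all $t\in[\log n,\ell]$, there is a code of length at most $th$ with the following properties.
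\begin{enumerate}
\item The message is a bit string of at least $Rt$ nats, and the key is a bit string of at most $R't$ nats.
\item Bob takes at most $\nu t$ samples, at positions determined by the key. Encoding and decoding take time $\tO(t)$.
\item For each message and key, the probabilities of a decoding error and of a false alarm are each at most $e^{-c_0t}$.
\item For each message $w$, Willie's density $F_w$ under a uniform key satisfies $\DD(F_w)\leq t/h+e^{-c_0t}$.
\end{enumerate}
\end{lemma}

\paragraph{Chaining}
Fix $\gamma\in(0,1)$, and take sizes $t_1,\ldots,t_J\geq\log n$ with sum $(1-\gamma)\ell$. Stage $j$ uses the code of Lemma~\ref{lm:stage} with $t=t_j$. The stages occupy at most $(1-\gamma)n$ channel uses, and unused positions carry $0$. The message is $(W_1,\ldots,W_J)$. The key $S_1$ is taken from $S$. For $j\geq2$, the key $S_j$ consists of the first bits of $W_{j-1}$, followed by unused bits of $S$ if $W_{j-1}$ is too short. Bob decodes the stages in order, using his estimate of $W_{j-1}$ in stage $j$. He outputs $\perp$ if some stage does. Thus
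\begin{equation}\label{eq:sizes}
\log M\geq(1-\gamma)R\ell,\qquad N\leq\nu\ell,
\end{equation}
and the running time is $\tO(\ell)$.

\paragraph{Reliability analysis}
If Bob errs when Alice is active, then the first incorrect stage was decoded with the correct key. If Alice is silent, the outputs of the first stage are independent of the key that Bob uses for it, and a false alarm requires a false alarm in that stage. Hence
\begin{equation}\label{eq:chainerr}
\Perr\leq2\sum_je^{-c_0t_j}.
\end{equation}

\paragraph{Covertness analysis}
Let $\mathbf Z_j$ be Willie's output in stage $j$, let $n_j$ be its length, and let $\mathbf Z_{>j}$ be his output in the later stages. The chain rule, applied from the last stage to the first, and convexity give
\begin{equation}\label{eq:chainrule}
\D{\hQ^n}{Q_0^{\otimes n}}=\sum_j\EE\,\D{P_{\mathbf Z_j|\mathbf Z_{>j}}}{Q_0^{\otimes n_j}}\leq\sum_j\EE\,\D{P_{\mathbf Z_j|\mathbf Z_{>j},W_j}}{Q_0^{\otimes n_j}}.
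\end{equation}
The pair $(\mathbf Z_{>j},W_j)$ is determined by $W_j,\ldots,W_J$, by the bits of $S$ used after stage $j$, and by the channel noise after stage $j$. It is therefore independent of $S_j$ and of the noise in stage $j$. Since $S_j$ is uniform, the last conditional distribution in~\eqref{eq:chainrule} has the density $F_{W_j}$ of Lemma~\ref{lm:stage}. As $\ell/h=\delta$, we obtain
\begin{equation}\label{eq:chaindiv}
\D{\hQ^n}{Q_0^{\otimes n}}\leq(1-\gamma)\delta+\sum_je^{-c_0t_j}.
\end{equation}

\paragraph{Choice of parameters}
Choose $R$, $R'$, $\gamma$ and a constant $J$ such that
\[
(1-\gamma)R\geq(1-\xi)I,\qquad[R'-R]^++R'/J\leq[D_Q(\lambda)-I]^++\xi,
\]
and let $t_j=(1-\gamma)\ell/J$ for all $j$. The first stage uses at most $R'\ell/J$ nats of $S$, and every other stage at most $[R'-R]^+\ell/J$. This gives the bound on $\log K$. By~\eqref{eq:regime}, the sum in~\eqref{eq:chainerr} and~\eqref{eq:chaindiv} is $e^{-\Omega(\ell)}=o(1/n)$. The code is therefore $\delta$-covert and has the claimed error probability.
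\end{IEEEproof}

\section{Preamble based covert communication}\label{sec:keyless}

If $I>D_Q(\lambda)$, a stage delivers more key than it consumes. The stages can then grow geometrically, and only the first one needs a shared key. We can supply that key through a preamble. Bob samples the preamble densely, but it is short unless the error probability has to be very small.

\begin{theorem}\label{th:keyless}
Let $0<\nu<\infty$, and let $(\lambda,\mu)$ be $\nu$-admissible with $I\eqdef I_\nu(\mu)>D_Q(\lambda)$. For every $\xi\in(0,1)$ there are $\xi_1,c>0$ such that the following holds under~\eqref{eq:regime}, for all large $n$ and all $E\in[\log n,\xi_1\ell]$. There are $\delta$-covert codes with
\[
\log M\geq(1-\xi)I\ell,\qquad\Perr\leq e^{-E}
\]
of each of the following kinds.
\begin{enumerate}
\item[(i)] $\log K\leq cE$ and $N\leq\nu\ell$. Encoding and decoding take time $\tO(\ell)$.
\item[(ii)] $K=1$ and $N\leq\nu\ell+cE^2/\delta$. Encoding takes time $\tO(\ell)$, and decoding takes time $\tO(\ell)+(E/\delta)^c$.
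\item[(iii)] For any given $G\geq c\log n$: $\log K\leq G$ and $N\leq\nu\ell+cE^2/G$.
\end{enumerate}
\end{theorem}

\begin{remark}
The decoding time in (ii) is always polynomial in $n$. For fixed $\delta$ and $E=n^{\vartheta}$ with a small enough constant $\vartheta>0$, the keyless decoder takes $O(\sqrt n)$ samples and runs in time $\tO(\sqrt n)$. No running time is claimed in (iii).
\end{remark}

\begin{IEEEproof}
\setcounter{paragraph}{0}
\paragraph{Growing stages}
Choose $D_Q(\lambda)<R'<R<I$ and $\gamma\in(0,1)$ with $(1-\gamma)R\geq(1-\xi)I$. Let $c_0$ be given by Lemma~\ref{lm:stage}, and put $\sigma=R/R'>1$ and $A=\max(1,3/c_0)$. We require $\xi_1\leq(1-\gamma)/A$. Let $J\geq1$ be the largest integer with $AE\sum_{j=0}^{J-1}\sigma^j\leq(1-\gamma)\ell$. Let $t_j=\sigma^{j-1}t_1$, where $t_1$ is such that $\sum_{j=1}^Jt_j=(1-\gamma)\ell$. By maximality of $J$,
\[
AE\leq t_1\leq(1+\sigma)AE.
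\]
Use the chain of Section~\ref{sec:keyed} with these sizes. Since $R't_j=Rt_{j-1}$, only the first stage draws on $S$, and it needs at most $A'E$ nats, where $A'=(1+\sigma)AR'$. Since $J\leq n\leq e^E$,
\begin{equation}\label{eq:tail}
\sum_je^{-c_0t_j}\leq e^{-2E}\leq n^{-2}\leq\gamma\delta/2
\end{equation}
for large $n$. Together with~\eqref{eq:sizes}, \eqref{eq:chainerr} and~\eqref{eq:chaindiv}, this proves (i). It also proves (iii) when $G\geq A'E$.

\paragraph{Code for the preamble}
We have $D_P(\lambda)\geq D_P(\mu)\geq I>D_Q(\lambda)$. Hence some input, which we call $1$, satisfies $\D{P_1}{P_0}>\D{Q_1}{Q_0}$. The following lemma is proved in Appendix~\ref{app:preamble}.

\begin{lemma}\label{lm:preamble}
Suppose that $\D{P_1}{P_0}>\D{Q_1}{Q_0}$. There are constants $\rho,\eta\in(0,1]$, $C_0$ and $m_0$ with the following property. For every $m=2^r\geq m_0$ and every integer $k\geq1$, there is a keyless code with at most $C_0kr$ frames of $m$ slots, each holding one symbol $1$ and otherwise zeros, such that:
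\begin{enumerate}
\item The message is a pair of bit strings $(W_0,S_0)$, and $W_0$ has at least $kr$ bits. Each pair is decoded with error probability at most $2^{-\eta kr}$.
\item If $F_w$ is Willie's density when $W_0=w$ and $S_0$ is uniform, there is a density $\bar F$ with
\[
\max_w\Vert F_w-\bar F\Vert_1\leq2^{-kr},\qquad\EE_0[\bar F^{1+\rho}]\leq\exp(C_0kr/m).
\]
\item If $C_0k\leq m$, encoding takes time $k\,r^{O(1)}$ and decoding takes time $m^{O(1)}$.
\end{enumerate}
\end{lemma}

Set
\[
C_1=\max(6/\eta,2A'),\qquad C_1'=C_0(C_1+2),\qquad C_2=\frac{4\beta C_1'}{\rho\gamma},
\]
and let $m'$ be the power of two in $[C_2E/\delta,2C_2E/\delta)$. Then $m'\to\infty$, and $m'\leq2C_2n/\ell\leq n$ for large $n$. We will apply Lemma~\ref{lm:preamble} with some $m=2^r\in[m_0,m']$ and with $k=\lceil C_1E/r\rceil$. Since $r\leq\log_2n\leq2E$, we have $C_1E\leq kr\leq(C_1+2)E$. The preamble therefore has at most $C_1'E$ frames, $W_0$ has at least $A'E$ nats, the error probability is at most $e^{-4E}$, and
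\begin{equation}\label{eq:pre}
\max_w\Vert F_w-\bar F\Vert_1\leq n^{-4},\qquad\EE_0[\bar F^{1+\rho}]\leq\exp(C_1'E/m).
\end{equation}
We allot $m'$ channel uses to each of its frames. The total is at most $2C_1'C_2E^2/\delta\leq2C_1'C_2\xi_1^2n$, which is at most $\gamma n$ if $\xi_1$ is small enough.

We place the preamble before the chain, as stage $0$. Both $W_0$ and $S_0$ become part of the message, and $S_1$ is now taken from $W_0$. The reliability analysis gives $\Perr\leq2e^{-2E}+e^{-4E}\leq e^{-E}$. The argument for~\eqref{eq:chainrule} applies with $j=0$ included, because $S_0$ and any key bits used in the preamble appear in no other stage. By~\eqref{eq:chaindiv} and~\eqref{eq:tail}, it remains to count the samples and to show that the preamble has relative entropy at most $\gamma\delta/2$ for each value of $W_0$.

\paragraph{No key}
Take $m=m'$. By~\eqref{eq:renyi} and~\eqref{eq:pre}, $\DD(\bar F)\leq C_1'E/(\rho m')\leq\gamma\delta/4$. Lemma~\ref{lm:cont} with $s=n$ then gives $\DD(F_w)\leq\gamma\delta/4+O(n^{-2})\leq\gamma\delta/2$. Bob samples the whole preamble, which has length $O(E^2/\delta)$. Finally $k=O(m\delta/r)=o(m)$, so the time bounds of Lemma~\ref{lm:preamble} apply. This proves (ii).

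\paragraph{Short key}
Let $c\log n\leq G<A'E$ and put $b=\rho G/24$. Let $m$ be the power of two in $[C_3E/G,2C_3E/G)$. The constant $C_3$ is chosen so large that $m\geq m_0$ and that~\eqref{eq:pre} gives $\EE_0[\bar F^{1+\rho}]\leq2^b$. We have $m\leq m'$ for large $n$, since $G\to\infty$ and $\delta=O(1)$.

Embed each frame of $m$ slots in its frame of $m'$ slots, and apply the mask of Lemma~\ref{lm:mask} to the large frames, with the shared key as its seed. If $c$ is large enough, the seed has at most $G/2+6\log_2n\leq G$ bits, and $2^{-b}\leq n^{-4}$. Bob knows the mask, so he samples only $m$ slots per frame, or $O(E^2/G)$ in all. Averaging over masks does not increase the norm $\Vert\cdot\Vert_1$, so
\[
\big\Vert\EE_{\mathbf V}[\tau_{\mathbf V}F_w]-\EE_{\mathbf U}[\tau_{\mathbf U}F_w]\big\Vert_1\leq3\cdot2^{-b}+2\Vert F_w-\bar F\Vert_1\leq5n^{-4}.
\]
Under the uniform mask the pulse positions are independent and uniform. The density of one frame then has variance $\mathrm{Var}_{Q_0}(g_1)/m'\leq\beta/m'$. By~\eqref{eq:renyi} with $\rho=1$, it follows that $\DD(\EE_{\mathbf U}[\tau_{\mathbf U}F_w])\leq\beta C_1'E/m'\leq\gamma\delta/4$. Lemma~\ref{lm:cont} again gives the bound $\gamma\delta/2$, which proves (iii).
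\end{IEEEproof}

We now state the result in the parameters of~\cite[Theorems 2 and 4]{Bloch}. For binary inputs $p=1$, $D_P(p)=\D{P_1}{P_0}$ and $D_Q(p)=\D{Q_1}{Q_0}$.

\begin{corollary}\label{cor:bloch}
Let $p$ be a probability vector on $\X_*$ with $D_P(p)>0$. Let $\alpha_n=\omega_n/\sqrt n$, where $\omega_n=O(1)$ and $\omega_n\sqrt n/\log n\to\infty$. Let $\xi\in(0,1)$ and $\kappa_\xi\eqdef[(1+\xi)D_Q(p)-(1-\xi)D_P(p)]^+$. There are $\xi_1>0$ and, for all large $n$, codes with
\begin{gather*}
\log M\geq(1-\xi)D_P(p)\,\omega_n\sqrt n,\qquad\log K\leq\kappa_\xi\,\omega_n\sqrt n,\\
\Perr\leq e^{-\xi_1\omega_n\sqrt n},\qquad\D{\hQ^n}{Q_0^{\otimes n}}\leq n\,\D{Q[\alpha_np]}{Q_0},
\end{gather*}
whose encoder runs in time $\tO(\omega_n\sqrt n)$. If $\kappa_\xi>0$, the decoder takes $O(\omega_n\sqrt n)$ samples and runs in time $\tO(\omega_n\sqrt n)$. If $\kappa_\xi=0$, it runs in time polynomial in $n$.
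\end{corollary}

\begin{IEEEproof}
Take $\delta=n\D{Q[\alpha_np]}{Q_0}=(1+o(1))\omega_n^2\chi(p)/2$ and $\lambda=\mu=p\sqrt{2/\chi(p)}$. Then~\eqref{eq:regime} holds and $\ell\lambda=(1+o(1))\omega_n\sqrt n\,p$. Recall that $I_\nu(\lambda)\to D_P(\lambda)$ as $\nu\to\infty$. If $\kappa_\xi>0$, then $\kappa_\xi>[D_Q(p)-D_P(p)]^+$, and we apply Theorem~\ref{th:keyed} with a large $\nu$ and a sufficiently small slack in place of $\xi$. If $\kappa_\xi=0$, then $D_P(p)>D_Q(p)$, and we apply Theorem~\ref{th:keyless}(ii) in the same way, with the largest permitted $E$.
\end{IEEEproof}

The statement in~\cite{Bloch} differs in two further respects. It bounds the difference between the two relative entropies in absolute value by $e^{-\xi_2\omega_n\sqrt n}$, whereas we prove the upper bound, which is the one that expresses covertness, with no remainder. It is also stated whenever $\omega_n\sqrt n\to\infty$. For $\omega_n\sqrt n=o(\log n)$, however, its remainder is larger than its main term.

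\section{Converse results for DMCs}\label{sec:converse}

We first record a consequence of covertness that is used in~\cite{WWZ,Bloch}. Since $Q_0$ is at positive distance from the mixtures of $(Q_x)_{x\in\X_*}$, Pinsker's inequality gives a constant $c_*>0$ with $\D{Q[p]}{Q_0}\geq c_*|p|^2$. Consider any input distribution on $\X^n$, with marginals $p_i=(\PP(X_i=x))_{x\in\X_*}$. Subadditivity of entropy gives
\begin{equation}\label{eq:single}
\D{P_{\mathbf Z}}{Q_0^{\otimes n}}\geq\sum_{i=1}^n\D{Q[p_i]}{Q_0}\geq c_*\sum_{i=1}^n|p_i|^2.
\end{equation}
The same positive distance shows that $\{\lambda\geq0:\chi(\lambda)\leq2\}$ is compact.

For $\kappa\in[0,\infty]$ and $\nu\in(0,\infty]$, let $C(\kappa,\nu)$ be the supremum of $\liminf(\log M)/\ell$ over sequences of $\delta$-covert codes with $\Perr\to0$, $\limsup(\log K)/\ell\leq\kappa$ and $N\leq\nu\ell$. We set $C(\kappa,\nu)=0$ if there is no such sequence.

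\begin{theorem}\label{th:capacity}
Under~\eqref{eq:regime},
\[
C(\kappa,\nu)=\max\big\{I_\nu(\mu):\ (\lambda,\mu)\text{ is $\nu$-admissible and }D_Q(\lambda)\leq I_\nu(\mu)+\kappa\big\}.
\]
\end{theorem}

\begin{IEEEproof}
If the maximum is positive, it is achieved by applying Theorem~\ref{th:keyed} to a maximizer and letting $\xi$ tend to $0$ slowly with $n$. When $\nu=\infty$, we also let the sampling parameter in Theorem~\ref{th:keyed} tend to infinity slowly.

For the converse, consider a sequence of codes as in the definition of $C(\kappa,\nu)$. By adding samples that are ignored, we may assume that Bob always takes exactly $N=\lfloor\nu\ell\rfloor$ samples, or $N=n$ if $\nu=\infty$. Write $\tilde X_t=X_{\iota_t}$ and $\tilde Y_t=Y_{\iota_t}$. With Alice active, define
\[
\lambda^{(n)}_x=\frac1\ell\sum_{i=1}^n\PP(X_i=x),\qquad\mu^{(n)}_x=\frac1\ell\sum_{t=1}^N\PP(\tilde X_t=x).
\]
The sampled coordinates are distinct, so $\mu^{(n)}\leq\lambda^{(n)}$. Also $|\mu^{(n)}|\leq N/\ell\leq\nu$. By~\eqref{eq:single} and convexity,
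\begin{equation}\label{eq:budget}
\frac{n}{h^2}=\delta\geq n\,\D{Q[\lambda^{(n)}/h]}{Q_0}\geq\frac n{h^2}\,c_*|\lambda^{(n)}|^2.
\end{equation}
Hence $(\lambda^{(n)},\mu^{(n)})$ converges along a subsequence to some $(\lambda,\mu)$. Along it, a Taylor expansion gives $\D{Q[\lambda^{(n)}/h]}{Q_0}=(\chi(\lambda)+o(1))/(2h^2)$. So~\eqref{eq:budget} implies $\chi(\lambda)\leq2$, and $(\lambda,\mu)$ is $\nu$-admissible.

Given $(W,S,\tilde Y^{t-1})$, the coordinate $\iota_t$ and the input $\tilde X_t$ are fixed. As this coordinate has not been sampled before, $\tilde Y_t$ has conditional distribution $P_{\tilde X_t}$. Fano's inequality and the concavity of mutual information in the input distribution now give
\begin{equation}\label{eq:fano}
(1-\Perr)\log M-\log2\leq\sum_{t=1}^N\II(W;\tilde Y_t\mid S,\tilde Y^{t-1})\leq\sum_{t=1}^N\II(\tilde X_t;\tilde Y_t)\leq\ell\,I_{N/\ell}(\mu^{(n)}).
\end{equation}
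Therefore $(\log M)/\ell\leq I_\nu(\mu)+o(1)$ along the subsequence. Since the encoder is deterministic,
\[
\log M+\log K\geq\II(\mathbf X;\mathbf Z)=\ell D_Q(\lambda^{(n)})-\D{\hQ^n}{Q_0^{\otimes n}}\geq\ell D_Q(\lambda^{(n)})-\delta.
\]
Dividing by $\ell$ and taking limits gives $D_Q(\lambda)\leq I_\nu(\mu)+\kappa$.
\end{IEEEproof}

The next theorem shows that the terms $E^2/\delta$ and $E^2/G$ in Theorem~\ref{th:keyless} cannot be avoided in general. It holds at every blocklength. Its proof combines~\eqref{eq:single} with a change of measure that is standard in adaptive sensing~\cite{Castro}.

\begin{theorem}\label{th:samples}
Suppose that $d_*\eqdef\max_x\D{P_0}{P_x}$ is finite, that is, Bob's transition probabilities are positive. Every $\delta$-covert code with $K$ keys, $N$ samples and $\Perr\leq e^{-E}$, where $E\geq2$, satisfies
\[
4d_*^2\,N\,(\delta+\log K)\geq c_*E^2.
\]
\end{theorem}

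\begin{IEEEproof}
We may assume that Bob always takes exactly $N\leq n$ samples. Let $a_i(s)=\PP(X_i\neq0\mid S=s,T=1)$. Applying~\eqref{eq:single} for each key gives
\begin{equation}\label{eq:perkey}
c_*\,\EE\sum_{i=1}^na_i(S)^2\leq\EE\,\D{P_{\mathbf Z|S}}{Q_0^{\otimes n}}=\D{\hQ^n}{Q_0^{\otimes n}}+\II(S;\mathbf Z)\leq\delta+\log K.
\end{equation}
Let $\PP_{\rm off}$ and $\PP_{\rm on}$ be the distributions of $(W,S,\tilde Y^N)$ when $T=0$ and when $T=1$. In both cases $\mathbf X$ denotes the codeword of $(W,S)$, although it is not sent when $T=0$. Under $\PP_{\rm off}$, the sampled coordinates are independent of $W$ given $S$. By the chain rule, the Cauchy--Schwarz inequality and~\eqref{eq:perkey},
\begin{equation}\label{eq:hits}
\D{\PP_{\rm off}}{\PP_{\rm on}}=\sum_{t=1}^N\EE_{\rm off}\,\D{P_0}{P_{X_{\iota_t}}}\leq d_*\,\EE_{\rm off}\sum_{t=1}^Na_{\iota_t}(S)\leq d_*\sqrt{\frac{N(\delta+\log K)}{c_*}}.
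\end{equation}
The event $\{\hW=\perp\}$ has probability at least $1-e^{-E}$ under $\PP_{\rm off}$ and at most $e^{-E}$ under $\PP_{\rm on}$. By data processing, the left side of~\eqref{eq:hits} is at least $(1-e^{-E})E-\log2\geq E/2$.
\end{IEEEproof}

\begin{corollary}\label{cor:order}
Suppose that Bob's transition probabilities are positive, that $\chi(\lambda)\leq2$ and $D_P(\lambda)>D_Q(\lambda)$, and that $0<R<D_P(\lambda)$. Let $N^*(E,G)$ be the least number of samples of a $\delta$-covert code with $\log M\geq R\ell$, $\log K\leq G$ and $\Perr\leq e^{-E}$. There are $\xi_1,c>0$ such that, under~\eqref{eq:regime},
\[
N^*(E,G)=\Theta\!\left(\sqrt{n\delta}+\frac{E^2}{\delta+G}\right)
\]
uniformly over $E\in[\log n,\xi_1\ell]$ and $G\in\{0\}\cup[c\log n,\infty)$.
\end{corollary}

\begin{IEEEproof}
The upper bound is Theorem~\ref{th:keyless}(ii) and (iii), with $\mu=\lambda$, $\nu$ large and $\xi$ small. For the lower bound, \eqref{eq:fano} and $\II(\tilde X_t;\tilde Y_t)\leq\log|\X|$ give $N=\Omega(\ell)$, and Theorem~\ref{th:samples} gives the second term.
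\end{IEEEproof}

\section{Applications and remaining gaps}\label{sec:ext}

\subsection{Binary inputs}
For binary inputs $\chi$ is increasing, so one may take $\lambda=\mu$ in Theorem~\ref{th:capacity}. Let $\chi_P$ and $\chi_Q$ be the chi-squared divergences of $P_1$ from $P_0$ and of $Q_1$ from $Q_0$, and assume $P_1\neq P_0$. For large $\nu$, the function $I_\nu$ is increasing on $[0,\sqrt{2/\chi_Q}]$. Expanding~\eqref{eq:Inu} gives
\[
C(\infty,\nu)=\sqrt{\frac2{\chi_Q}}\,\D{P_1}{P_0}-\frac{\chi_P}{\nu\chi_Q}+O(\nu^{-2}).
\]
Coming within a fraction $\xi$ of the optimal throughput thus takes $\Theta(1/\xi)$ samples per message bit.

\subsection{What a key buys when it is not needed for throughput}
Fix $\delta$ and assume the hypotheses of Corollary~\ref{cor:order}. Without a key, the best error probability attainable with $O(\sqrt n)$ samples is $e^{-\Theta(n^{1/4})}$. The error probability $e^{-\Omega(\sqrt n)}$ of~\cite{Bloch} requires $\Omega(n)$ samples if there is no key, and $\Omega(\sqrt n)$ key nats if there are $O(\sqrt n)$ samples. In particular, for such channels no decoder in the case $\kappa_\xi=0$ of Corollary~\ref{cor:bloch} can run in time $o(n)$.

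\subsection{Non-adaptive sampling}
Suppose that the sampled coordinates depend only on the key. Then they are independent of $W$ even when Alice is active, and the argument in~\eqref{eq:hits} gives $\ell|\mu^{(n)}|\leq\sqrt{N(\delta+\log K)/c_*}$. By~\eqref{eq:fano} and $I_\nu\leq D_P$, a reliable keyless code with $\log M=\Omega(\ell)$ then needs $N=\Omega(n)$. Adaptivity is therefore essential in Theorem~\ref{th:keyless}(ii).

\subsection{Remaining gaps}
Corollary~\ref{cor:order} does not cover key lengths strictly between $0$ and $c\log n$, or channels to Bob with zero transition probabilities. The keyless preamble is decoded in time polynomial in its length, and we do not know whether nearly linear time is possible.

\appendices

\section{Proof of Lemma~\ref{lm:mask}}\label{app:mask}

The mask is a form of the powering generator of~\cite{AGHP}. Let $k$ be the least number of the form $2\cdot3^j$ with $k\geq2b/\rho+\log_2(n'r)$. Then $2k\leq12b/\rho+6\log_2(n'r)$. The polynomial $X^k+X^{k/2}+1$ is irreducible over $\FF_2$~\cite[Theorem 1.1.28]{vanLint}. It gives a representation of $\FF_{2^k}$ in which a product takes time $k\,\mathrm{polylog}\,k$~\cite{vzGG}. For independent uniform $s_1,s_2\in\FF_{2^k}$, let $\mathbf V$ consist of the first $n'r$ bits of
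\[
(s_2,\ s_2s_1,\ s_2s_1^2,\ \ldots).
\]
This takes at most $\lceil n'r/k\rceil$ products. Every nonzero $\FF_2$-linear form $\alpha(\mathbf V)$ equals $\mathrm{Tr}(s_2\,\pi(s_1))$ for a nonzero polynomial $\pi$ of degree less than $n'r$. Averaging first over $s_2$ gives
\begin{equation}\label{eq:bias}
0\leq\EE(-1)^{\alpha(\mathbf V)}=\PP(\pi(s_1)=0)\leq n'r\,2^{-k}\leq2^{-2b/\rho}.
\end{equation}

Let $\mathcal A=\EE[\tau_{\mathbf V}]-\EE[\tau_{\mathbf U}]$. Each $\tau_{\mathbf v}$ permutes coordinates that are i.i.d.\ under $\EE_0$, so it preserves every norm $\Vert\cdot\Vert_p$. In particular $\Vert\mathcal Af\Vert_1\leq2\Vert f\Vert_1$. The operators $\tau_{\mathbf v}$ are commuting orthogonal involutions with $\tau_{\mathbf v}\tau_{\mathbf v'}=\tau_{\mathbf v+\mathbf v'}$. The space of functions is therefore an orthogonal sum of subspaces, indexed by linear forms $\alpha$, on which $\tau_{\mathbf v}$ is multiplication by $(-1)^{\alpha(\mathbf v)}$. On such a subspace $\mathcal A$ is zero if $\alpha=0$, and is multiplication by the number in~\eqref{eq:bias} otherwise. Hence $\Vert\mathcal Af\Vert_2\leq2^{-2b/\rho}\Vert f\Vert_2$.

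Write $F=F'+F''$ with $F'=F\,\mathbf 1\{F\leq2^{2b/\rho}\}$. Then $\Vert F'\Vert_2^2\leq2^{2b/\rho}\EE_0F=2^{2b/\rho}$, and $\Vert F''\Vert_1\leq2^{-2b}\EE_0[F^{1+\rho}]\leq2^{-b}$. Consequently
\[
\Vert\mathcal AF\Vert_1\leq\Vert\mathcal AF'\Vert_2+2\Vert F''\Vert_1\leq2^{-b/\rho}+2\cdot2^{-b}\leq3\cdot2^{-b}.
\]

\section{Proofs of Lemmas~\ref{lm:cont} and~\ref{lm:outer}}\label{app:tools}

For Lemma~\ref{lm:cont}, let $\phi(u)=u\log u$. If $0\leq v<u\leq\beta^s$, convexity gives $\phi(u)-\phi(v)\leq(u-v)(1+s\log\beta)$. If $0\leq u\leq v$, superadditivity of $\phi$ gives $\phi(u)-\phi(v)\leq-\phi(v-u)\leq\sqrt{v-u}$. Apply these bounds with $u=F$ and $v=\bar F$, take expectations, and use Jensen's inequality for the square root.

For Lemma~\ref{lm:outer}, and again in Appendix~\ref{app:preamble}, we use two known facts. The field $\FF_{2^b}$ can be constructed deterministically in time $b^{O(1)}$~\cite{Shoup}. A Reed--Solomon code of length $B\leq2^b$ over this field can be encoded, and decoded from fewer errors than half its minimum distance, in time $B\,b^{O(1)}$~\cite{Gao,vzGG}.

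Let $b=\lceil\log_2n'\rceil$ and $b'=\lceil\epsilon b/4\rceil$. Varshamov's greedy choice of a parity-check matrix gives a binary $[b+b',b]$ code that corrects $\theta'b$ errors, where $\theta'>0$ depends only on $\epsilon$. This code and its syndrome table are built in time $2^{2b'}b^{O(1)}=O(n')$. Use it as the inner code for a Reed--Solomon code over $\FF_{2^b}$ of length $B=\lfloor n'/(b+b')\rfloor$ and redundancy $\lceil\epsilon B/4\rceil$, and pad with zeros. The rate tends to $(1-\epsilon/4)/(1+\epsilon/4)>1-\epsilon$. Decoding the inner codes and then the outer code succeeds unless more than $\epsilon B/8$ inner words each contain more than $\theta'b$ errors. This requires $\Omega(n')$ errors.

\section{Proof of Lemma~\ref{lm:stage}}\label{app:stage}

Choose $\epsilon\in(0,1/2)$ with $(1-\epsilon)^4I\geq R$, and let $\theta$ be given by Lemma~\ref{lm:outer}. Choose $\rho\in(0,1]$ such that
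\[
R_\rho\eqdef\sum_x\lambda_x\DD_{1+\rho}(Q_x\Vert Q_0)<R'.
\]
After these choices we fix a large integer $a$, and then we let $n$ be large.

\subsection{Inner and outer codes}
Let $q_1=\lfloor a\nu\rfloor$ and $k_0=\lfloor(1-\epsilon)aI/\log2\rfloor$. We use words of length $q_1$ that contain each $x\in\X_*$ exactly $\lfloor a\mu_x\rfloor$ times. As $a\to\infty$, the mutual information of this composition tends to $I/\nu$, while the rate $(k_0\log2)/q_1$ tends to $(1-\epsilon)I/\nu$. Constant composition codes achieve vanishing maximal error probability at every rate below the mutual information of their composition~\cite[Theorem 10.2]{CK}. So there is a code with $2^{k_0}$ such words whose maximal error probability tends to $0$.

Modify its decoder to output $\perp$ unless the log-likelihood ratio of the decoded word against $P_0^{\otimes q_1}$ exceeds $(1-\epsilon/2)aI$. For the transmitted word, this ratio has mean $aD_P(\mu)+O(1)\geq aI+O(1)$ and variance $O(a)$. The maximal error probability therefore still tends to $0$. Under silence, Markov's inequality and a union bound show that an output other than $\perp$ has probability at most $2^{k_0}e^{-(1-\epsilon/2)aI}\leq e^{-\epsilon aI/2}$. We take $a$ so large that both probabilities are at most $\theta/2$. This inner code is a finite table.

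Let $B=\lfloor(1-\epsilon)t/a\rfloor$. Encode the message with the code of Lemma~\ref{lm:outer} of length $Bk_0$, and map each group of $k_0$ bits to an inner word. For large $a$ and $n$, the message has at least $(1-\epsilon)Bk_0\log2\geq(1-\epsilon)^4It\geq Rt$ nats.

\subsection{Placement of the symbols}
Append to each inner word $\lfloor a\lambda_x\rfloor-\lfloor a\mu_x\rfloor$ copies of each $x\in\X_*$, and let $q_0=\Theta(a)$ be the resulting length. Choose $m=2^r$ with $q_0\leq ah/m<2q_0$, and let $q=\lfloor ah/m\rfloor$. Then
\begin{equation}\label{eq:fill}
q_0\leq q<2q_0,\qquad(1-1/q_0)\,ah\leq qm\leq ah,\qquad m=\Theta(h)\to\infty.
\end{equation}
Pad each word with zeros to a \emph{block} of $q$ symbols. Each of the $Bq$ symbols is sent in one slot of its own frame of $m$ slots, and all other slots carry $0$. The length is $Bqm\leq th$. The key consists of three independent parts.
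\begin{itemize}
\item For each block, $\lceil2\log_2q\rceil$ bits are read as an integer modulo $q$, and the block is rotated cyclically by this amount. Each rotation has probability within $q^{-2}$ of $1/q$.
\item For each block, $k_1=\lceil aR_\rho/\log2\rceil$ bits give an offset in $\FF_2^{k_1}\subseteq\FF_2^r$. Every symbol of the block is put in the slot of its frame that has this label.
\item The last part is the seed of the mask of Lemma~\ref{lm:mask}, with $n'=Bq$ and $b=B$. This mask is applied to the whole word.
\end{itemize}
Since $B=\Omega(\log n)$ and $r=O(\log n)$, the seed has at most $13B/\rho$ bits for large $n$. The key thus has at most $B(aR_\rho+O(\log a)+13/\rho)$ nats, which is at most $R't$ when $a$ is large.

\subsection{Reliability and complexity}
From the key, Bob computes the slots of the $Bq_1\leq\nu t$ symbols of the inner words. He samples these slots and decodes each inner word. If more than $B/2$ results are $\perp$, he outputs $\perp$. Otherwise he replaces each $\perp$ by zeros and runs the outer decoder, returning an arbitrary message if it fails.

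If Alice is active, he is correct whenever at most $\theta B$ inner results are wrong. If she is silent, a false alarm requires at least $B/2$ inner results other than $\perp$. By Hoeffding's inequality, each kind of error has probability at most $e^{-\theta^2B/2}=e^{-\Omega(t)}$. By Lemmas~\ref{lm:mask} and~\ref{lm:outer}, both algorithms run in time $\tO(t)$.

\subsection{Comparison with independent positions}
Fix the message and the rotations. Let $f$ be Willie's density when the offsets are uniform and no mask is applied. It is a product over the blocks of independent factors of the form $H^{-1}\sum_{j=1}^H\Lambda_j$, where $H=2^{k_1}$ and $\Lambda_j$ is the density of the block with offset $j$. Different offsets use disjoint slots, so the $\Lambda_j$ are i.i.d.\ with mean $1$ under $\EE_0$. Moreover $\EE_0[\Lambda_1^{1+\rho}]\leq e^{\rho aR_\rho}\leq H^\rho$. By symmetry, the inequality $(u+v)^\rho\leq u^\rho+v^\rho$, independence and Jensen's inequality,
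\[
\EE_0\Big(\frac1H\sum_j\Lambda_j\Big)^{1+\rho}=\EE_0\Big[\Lambda_1\Big(\frac1H\sum_j\Lambda_j\Big)^{\rho}\Big]\leq\frac{\EE_0[\Lambda_1^{1+\rho}]}{H^\rho}+\EE_0\Big(\frac1H\sum_{j\neq1}\Lambda_j\Big)^\rho\leq2.
\]
Thus $\EE_0[f^{1+\rho}]\leq2^B$, and Lemma~\ref{lm:mask} applies to $f$. Let $\bar F_w$ be the density obtained when the rotations are random and the slots of all symbols are independent and uniform. Averaging over the rotations gives
\begin{equation}\label{eq:stageL1}
\Vert F_w-\bar F_w\Vert_1\leq3\cdot2^{-B}.
\end{equation}

\subsection{Relative entropy with independent positions}
The density $\bar F_w$ is a product over the blocks. Consider one block, and let $x_i(u)$ be its $i$th symbol after the rotation $u$. Its density is
\[
1+\Xi=\EE_u\prod_{i=1}^q\big(1+\Delta_{i,x_i(u)}\big),\qquad\Delta_{i,x}\eqdef\frac1m\sum_{j\in\FF_2^r}\big(g_x(z_{i,j})-1\big).
\]
Under $\EE_0$ the variables $\Delta_{i,x}$ have mean zero, are independent for different $i$, and have fourth moments $O(m^{-2})$. Since $0\leq1+\Delta_{i,x}\leq\beta$, telescoping the product gives $|\Xi|\leq\beta^{q}\sum_{i,x}|\Delta_{i,x}|$. Hence $\EE_0|\Xi|^3=O_a(m^{-3/2})$, where the subscript means that the constant may depend on $a$.

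Let $\Gamma(x,x')=\EE_{Q_0}[(g_x-1)(g_{x'}-1)]$, and let $\pi_i(x)=\PP(x_i(u)=x)$ for $x\in\X_*$. With $u'$ an independent copy of $u$,
\[
\EE_0[\Xi^2]=\EE_{u,u'}\prod_{i=1}^q\Big(1+\frac{\Gamma(x_i(u),x_i(u'))}m\Big)-1=\frac1m\sum_{i=1}^q\chi(\pi_i)+O_a(m^{-2}).
\]
Exactly $\lfloor a\lambda_x\rfloor$ rotations bring the symbol $x$ to position $i$. Therefore $\pi_i(x)=(a/q)(\lambda_x+O(1/a))$, and $\chi(\pi_i)\leq(a/q)^2(2+O(1/a))$. We now use $\EE_0\Xi=0$ and the inequality $(1+v)\log(1+v)\leq v+v^2/2+|v|^3$, valid for $v\geq-1$. With~\eqref{eq:fill}, they give
\[
\DD(1+\Xi)\leq\frac{a^2}{qm}\big(1+O(1/a)\big)+O_a(m^{-3/2})\leq\frac{a}{(1-\epsilon)h}
\]
when $a$ is large and then $n$ is large. Summing over the $B\leq(1-\epsilon)t/a$ blocks yields $\DD(\bar F_w)\leq t/h$. Finally, \eqref{eq:stageL1} and Lemma~\ref{lm:cont} with $s=Bq$ give $\DD(F_w)\leq t/h+e^{-\Omega(t)}$.

\section{Proof of Lemma~\ref{lm:preamble}}\label{app:preamble}

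Choose $\rho\in(0,1]$ and $R_0$ such that $d_\rho\eqdef\DD_{1+\rho}(Q_1\Vert Q_0)<R_0<\D{P_1}{P_0}$. Then choose an integer $d$ with $\rho d(1-d_\rho/R_0)\geq1$. All constants below depend only on these choices and on the channels, and $m$ is large.

\subsection{Inner code}
Let $\Sigma$ be the set of polynomials over $\FF_m$ of degree less than $d$. Let $L=\lceil(d\log m)/R_0\rceil$, so that $L=O(r)$ and $L\leq m$. Fix distinct $\alpha_1,\ldots,\alpha_L\in\FF_m$. The word of $v\in\Sigma$ has $L$ frames, with a pulse in slot $v(\alpha_i)$ of frame $i$. Two distinct words share at most $d-1$ pulses.

Choose a rational-valued function $\varphi$ with $0\leq\varphi\leq P_1/P_0$ and a rational number $\tau$ such that $R_0<\log\tau<\EE_{P_1}[\log\varphi]$. The \emph{score} of a word is the product of $\varphi(Y)$ over its pulse positions. Bob selects the unique word with score above $\tau^L$, and an arbitrary word if there is no unique one. By Hoeffding's inequality, the transmitted word fails the test with probability $e^{-\Omega(L)}$. Any other word has expected score $O(1)$, because $\EE_{P_0}\varphi\leq1$ and at most $d-1$ of its positions hold a pulse. As $|\Sigma|\leq e^{LR_0}$, some other word passes the test with probability $O(e^{-L(\log\tau-R_0)})$. The maximal error probability is therefore at most $m^{-2\eta}$ for a constant $\eta\in(0,1]$.

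\subsection{Every half of the inner code is covert}
Let $\Lambda_v$ be Willie's density for the word of $v$. For $\mathcal H\subseteq\Sigma$ of size $H\geq|\Sigma|/2$, let $F_{\mathcal H}=H^{-1}\sum_{v\in\mathcal H}\Lambda_v$. Write $\EE_0[F_{\mathcal H}^{1+\rho}]=H^{-1}\sum_v\EE_0[\Lambda_vF_{\mathcal H}^\rho]$, and separate the term $\Lambda_v/H$ from the rest of $F_{\mathcal H}$. Subadditivity and concavity of $u\mapsto u^\rho$ give
\[
\EE_0[F_{\mathcal H}^{1+\rho}]\leq H^{-\rho}e^{\rho Ld_\rho}+\Big(\frac1{H^2}\sum_{v\neq v'\in\mathcal H}\EE_0[\Lambda_v\Lambda_{v'}]\Big)^\rho.
\]
The first term is $O(m^{-\rho d(1-d_\rho/R_0)})=O(1/m)$. In the second term, $\EE_0[\Lambda_v\Lambda_{v'}]$ equals $1$ if the two words share no pulse, and is at most $\beta^d$ otherwise. At most a fraction $L/m$ of the pairs in $\Sigma^2$ share a pulse. The second term is thus at most $1+4\beta^dL/m$, and
\begin{equation}\label{eq:half}
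\EE_0[F_{\mathcal H}^{1+\rho}]\leq1+O(r/m).
\end{equation}
By~\eqref{eq:renyi}, $\Vert F_{\mathcal H}-1\Vert_1\leq m^{-1/3}$ for large $m$.

Identify $\Sigma$, as a vector space over $\FF_2$, with the field $\FF_{m^d}$. For $u\in\Sigma$ put $\psi_u(v)=(-1)^{\mathrm{Tr}(uv)}$ and $\widehat\Lambda_u=|\Sigma|^{-1}\sum_v\psi_u(v)\Lambda_v$, so that $\Lambda_v=\sum_u\psi_u(v)\widehat\Lambda_u$. We have $\widehat\Lambda_0=F_\Sigma$. For $u\neq0$, we have $\widehat\Lambda_u=\frac12(F_{\mathcal H_+}-F_{\mathcal H_-})$, where $\mathcal H_\pm=\{v:\psi_u(v)=\pm1\}$ are halves of $\Sigma$. Hence
\begin{equation}\label{eq:fourier}
\Vert\widehat\Lambda_0\Vert_1=1,\qquad\Vert\widehat\Lambda_u\Vert_1\leq m^{-1/3}\quad(u\neq0).
\end{equation}

\subsection{Outer code}
Let $B=20dk$. We need linear codes $\mathcal C_0\subset\mathcal C_1\subset\Sigma^B$ of codimensions $4k$ and $3k$ such that $\mathcal C_1$ has minimum distance greater than $2k$, and $\mathcal C_0^\perp$ has minimum distance greater than $B-5k$.

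If $B\leq|\Sigma|$, nested Reed--Solomon codes have these properties, since they and their duals are maximum distance separable. Otherwise, draw a uniform $4k\times B$ matrix over $\Sigma$. Let $\mathcal C_0$ be its kernel and $\mathcal C_1$ the kernel of its first $3k$ rows. The probability that $\mathcal C_1$ contains a nonzero word of weight at most $2k$ is at most $2^B|\Sigma|^{2k-3k}$. The probability that some nontrivial combination of the rows has at least $5k$ zeros is at most $2^B|\Sigma|^{4k-5k}$. The sum of the two is $2(2^{20}/m)^{dk}<1$. A matrix that avoids both events has full rank and gives the required codes.

The string $W_0$, of $dkr$ bits, selects a coset of $\mathcal C_0$ in $\mathcal C_1$, and $S_0$ selects an element of that coset. Each of its $B$ symbols is sent with the inner code, which gives $BL=O(kr)$ frames. Bob decodes the inner words and then corrects up to $k$ symbol errors. He fails with probability at most $2^Bm^{-2\eta k}$, which is at most $m^{-\eta k}=2^{-\eta kr}$ for large $m$.

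We take $C_0\geq20d$, so that Reed--Solomon codes are used whenever $C_0k\leq m$. Encoding then takes time $k\,r^{O(1)}$. Decoding, with an exhaustive search over $\Sigma$ for each inner word, takes time $m^{O(1)}$.

\subsection{Covertness of each coset}
Let $\mathbf v+\mathcal C_0$ be the coset selected by $w$, and let $\mathbf z_j$ be Willie's output for the $j$th inner word. Expand each inner density in the characters $\psi_u$ and average over the coset. Only the words of the dual code survive, so
\[
F_w(\mathbf z)=\sum_{\mathbf u\in\mathcal C_0^\perp}\ \prod_{j=1}^B\psi_{u_j}(v_j)\,\widehat\Lambda_{u_j}(\mathbf z_j).
\]
Let $\bar F=\prod_jF_\Sigma(\mathbf z_j)$ be the term with $\mathbf u=0$. There are fewer than $m^{4dk}$ other terms, and in each of them $\mathbf u$ has more than $B-5k\geq15dk$ nonzero coordinates. The $\mathbf z_j$ are independent under $\EE_0$, so~\eqref{eq:fourier} gives
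\[
\Vert F_w-\bar F\Vert_1\leq m^{4dk}\,m^{-5dk}\leq2^{-kr}.
\]
Finally, \eqref{eq:half} gives $\EE_0[\bar F^{1+\rho}]\leq(1+O(r/m))^B\leq\exp(C_0kr/m)$ for a large enough constant $C_0$.

\end{document}
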